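# A Sharp Signal Threshold for Two ReLU Neurons to Interpolate Weakly Interacting Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a one-hidden-layer ReLU network interpolates $n$ nearly orthogonal examples with about $\log n$ neurons, and on orthogonal inputs fewer neurons fail. We show that the need for this logarithm depends on the test error. Consider a Gaussian mixture in dimension $d\ge n^{2+\delta}$ whose class means $\pm v$ satisfy $\|v\|^2=2\lambda\sqrt{\log n/(nd)}$. From a random initialization of constant scale, the network reaches test error $n^{-\lambda^2+o(1)}$. If $\lambda>1$, two neurons interpolate the data, at an exponential rate of order $1/\sqrt n$. If $\lambda<1$, at least $(1-\lambda^2-o(1))\log_2 n$ neurons are needed, and a network of width $o(\log n)$ stops at a training error with the same exponent as its test error. In both cases the neurons collapse onto two directions, however small the interactions are.

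## 1 Introduction

Classical convergence theorems for neural networks rely on linearization (Jacot et al., 2018) or on infinite width (Chizat and Bach, 2018). Dana, Pillaud-Vivien and Bach (2025) avoid both when the inputs interact weakly, as random inputs do for $d\gg n^2$. They show that an example is eventually fitted if, at initialization, it activates a neuron whose output weight has the sign of its label. With about $\log n$ neurons, every example does. For orthogonal inputs this condition is also necessary, because an inactive neuron never becomes active again.

When the interactions are small but nonzero, fitting some examples can switch a neuron on for others. This suggests a question: *do weakly interacting data need logarithmic width, or is that a feature of exact orthogonality?* We answer it for Gaussian mixtures.

- We find the sharp signal strength at which the required width drops from order $\log n$ to two. It is the strength at which the test error crosses $1/n$.
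- Below this threshold, we compute the exponent of the limiting training error of a narrow network. It equals that of the test error, although the network has more than $n^2$ parameters.
- On both sides, we prove that the neurons collapse onto two directions and that the loss has a phase transition with an explicit profile. Above the threshold, we determine the order of the convergence rate.

## 2 Problem Setup

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\langle\cdot|\cdot\rangle$ for the scalar product, and $\bar w=w/\|w\|$. "With high probability" means with probability tending to one as $n\to\infty$.

**Loss function.** With $\sigma(z)=\max(z,0)$, let
$$h_\theta(x)=\frac1p\sum_{j=1}^p a_j\sigma(\langle w_j|x\rangle),\qquad r_i=y_i-h_\theta(x_i),\qquad L(\theta)=\frac1{2n}\sum_{i=1}^n r_i^2 .$$

**Gradient flow.** We keep the time normalization of Dana et al. (2025). Let $X=(x_1,\dots,x_n)$. A *gradient flow* is a locally absolutely continuous path such that, for almost every $t$,
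$$\dot w_j=\frac{a_j}{n}XP_jr,\qquad \dot a_j=\frac1n\sum_i r_i\,\sigma(\langle w_j|x_i\rangle).\tag{1}$$
Here $P_j$ is diagonal. Its entry $P_{ji}$ is $1$ if $\langle w_j|x_i\rangle>0$, is $0$ if $\langle w_j|x_i\rangle<0$, and lies in $[0,1]$ otherwise. The loss is nonincreasing, and $a_j^2-\|w_j\|^2$ is conserved.

Solutions are global but need not be unique. A *gradient descent limit* is a limit in law, jointly with the data, of linearly interpolated gradient descent along a sequence of step sizes tending to zero. By the usual compactness of Euler polygons (Filippov, 1988), such limits exist and solve (1). Our lower bound on the width concerns these limits. The other results hold for every solution.

**Initialization.** The scale is constant, and the directions ignore the data.

**Assumption 1.** The directions $\bar w_j(0)$ are independent and uniform on the sphere. The numbers $a_j(0)$ and $\|w_j(0)\|$ are deterministic, with $c_0\le\|w_j(0)\|\le|a_j(0)|\le1/c_0$ for a constant $c_0>0$. Both sets $J_\pm=\{j:\pm a_j(0)>0\}$ are nonempty, and $p=n^{o(1)}$.

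**Data.** Write $S_\pm=\{i:y_i=\pm1\}$.

**Assumption 2.** The examples are i.i.d., with $y_i$ uniform on $\{\pm1\}$ and $x_i=y_iv+\xi_i$, where $\xi_i\sim\mathcal N(0,I_d/d)$ is independent of $y_i$. For constants $\lambda,\delta>0$,
$$d\ge n^{2+\delta},\qquad \rho:=\|v\|^2=2\lambda\sqrt{\frac{\log n}{nd}} .$$

**Dimensions.** With high probability $\|X^TX-I\|=o(n^{-1/2})$, so the low-correlation assumption of Dana et al. (2025) holds. There is no upper bound on $d$, so the interactions can be arbitrarily small. The signal $\rho$ is also much smaller than the fluctuation $d^{-1/2}$ of one scalar product. About half of the pairs in a class are therefore negatively correlated.

### 2.1 Related works

**Orthogonal and nearly orthogonal inputs.** Boursier et al. (2022) describe the flow on orthogonal inputs at small initialization and exponential width. Town et al. (2026) treat logarithmic width. Lai et al. (2026) analyse one or two neurons on nearly orthogonal inputs, starting from a data-dependent initialization at which the examples are already active. Like them, we track both the preactivations and the coefficients of the weights on the inputs. In all these analyses, the neuron that fits an example is active on it from the start.

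**Alignment.** Neurons align under small initialization (Maennel et al., 2018). A bounded number of them suffices on orthogonally separable data, where $y_iy_k\langle x_i|x_k\rangle>0$ for *every* pair (Phuong and Lampert, 2021; Min et al., 2024, for classification losses). In our model this requires $\rho$ to be at least of order $\sqrt{\log n/d}$. Our threshold is smaller by a factor $\sqrt n$, is sharp, and needs no small initialization. Frei et al. (2023) prove low rank on nearly orthogonal inputs for the leaky ReLU, whose gradient never switches off.

**Mixtures.** Benign overfitting theorems bound the test error of linear classifiers (Cao et al., 2021) and of ReLU networks of at least logarithmic width (Kou et al., 2023; Xu and Gu, 2023). We ask whether a narrower network fits the data at all.

**Techniques.** Proposition 1 adapts the exchangeability argument of Efron (1965), in the spirit of sample compression (Littlestone and Warmuth, 1986). We also use leave-one-out comparisons (see Ma et al., 2020) and a dyadic decomposition of Rademacher–Menshov type.

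## 3 The width needed to interpolate

### 3.1 Silent examples

Call an input $x$ *silent* for a trajectory if $\langle w_j(t)|x\rangle<0$ for all $j$ and all $t\ge0$. A silent training example is never fitted, and it has no influence on training. It therefore behaves like a test example.

**Proposition 1.** *Take i.i.d. examples from any distribution, an independent initialization, and a gradient descent limit. Let $N_s$ be the number of silent training examples. Let $\pi$ be the probability, given the trajectory, that a fresh input is silent. For every integer $M\ge0$,*
$$\mathbb E\big[\pi\,\mathbf 1_{N_s\le M}\big]\le\frac{M+1}{n+1}.$$

Taking $M=0$ shows that interpolation is unlikely unless $\pi=O(1/n)$.

### 3.2 The threshold

**Theorem 1.** *Suppose Assumptions 1 and 2, and fix $\varepsilon>0$. With high probability, every gradient flow converges to a limit $\theta_\infty$ with $h_{\theta_\infty}(x_i)\in\{0,y_i\}$ for all $i$, and*
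$$\mathbb P_{(x,y)}\big(y\,h_{\theta_\infty}(x)\le0\big)=n^{-\lambda^2+o(1)}.$$
*Let $N=2nL(\theta_\infty)$ be the number of unfitted examples. With high probability:*

1. *If $\lambda>1$, then $N=0$, even for $p=2$.*
2. *If $\lambda\le1$, then $N\le n^{1-\lambda^2+\varepsilon}$. Moreover $N=0$ if both $|J_\pm|\ge(1+\varepsilon)\log_2n$.*
3. *For any gradient descent limit, $N\ge\lfloor2^{-p}n^{1-\lambda^2-\varepsilon}\rfloor$.*

The smallest sufficient width is thus $2$ for $\lambda>1$. For $\lambda<1$ it lies between $(1-\lambda^2-o(1))\log_2n$ and $(2+o(1))\log_2n$. Items 2 and 3 match for narrow networks.

**Corollary 1.** *If $\lambda<1$ and $p=o(\log n)$, then with high probability the training error $N/n$ and the test error of a gradient descent limit are both $n^{-\lambda^2+o(1)}$.*

Both errors count a zero output as a mistake.

On orthogonal inputs, two neurons leave about half of the examples unfitted. The orthogonal dynamics is therefore not the limit of ours as $d\to\infty$, even though $X^TX\to I$. The reason is that the initial preactivations shrink like $d^{-1/2}$, at the same speed as the interactions that move them.

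### 3.3 Sketch of Proof

**(i).** The active examples of a class push the inactive ones towards activation. In a first wave, all but $n^{(1-\lambda^2/2)_++o(1)}$ are recruited. Activation times are discontinuous functions of the data, because a preactivation can graze zero. We replace them by a Lipschitz functional, obtain a contraction, and compare the flow with its fixed point.

**(ii).** While the weights grow, a second wave recruits nearly every example that is positively correlated with the sum of the others in its class. At most $n^{1-\lambda^2+o(1)}$ examples remain.

**(iii).** Each class is then fitted along a logistic curve. A Lyapunov argument shows that the weights barely move afterwards.

**(iv).** This description of the whole trajectory gives $\pi\ge2^{-p}n^{-\lambda^2-o(1)}$, and Proposition 1 yields item 3.

## 4 Collapse and phase transition

Let $D_\pm=\sum_{i\in S_\pm}x_i$. Let $\mu(t)=-\frac{d}{dt}\log L(\theta_t)$ be the local-PL curvature of Dana et al. (2025).

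**Theorem 2.** *Suppose Assumptions 1 and 2. With high probability, every gradient flow satisfies the following.*

1. *For all $j\in J_\pm$, $\|\bar w_j(\infty)-\bar D_\pm\|=o(1)$.*
2. *There are times $T_\pm=(1+o(1))\sqrt{n/8}\,\log n$ such that, uniformly in $t\geq0$,*
$$L(\theta_t)=\frac14\sum_\pm\Big(1+e^{\sqrt{2/n}\,(t-T_\pm)}\Big)^{-2}+o(1).$$
3. *If $\lambda>1$, then $1/\sqrt n\le\mu(t)\le6/\sqrt n$ for almost every $t\ge\sqrt n\log n$.*

Item 1 shows that weak interaction does not prevent the collapse of neurons, even at constant initialization scale. Dana et al. (2025) prove a phase transition for orthonormal inputs and a designed initialization, and they conjecture the rate $1/\sqrt n$ for orthogonal inputs. Items 2 and 3 establish both behaviours for random initialization on non-orthogonal data, where their general guarantee is a rate $1/n$.

## 5 Conclusion

On weakly interacting Gaussian mixtures, a narrow network fits as large a share of its training set as it predicts of new data, at the level of error exponents. Logarithmic width is needed to memorize the rest.

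**Future Directions.** We have not determined the constant in front of $\log_2n$ for $\lambda<1$, the critical window at $\lambda=1$, or the case $v=0$. Our contraction factor is of order $1/\sqrt{\log n}$, so the proof gives no useful bound at moderate $n$.

## References

- E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.
- Y. Cao, Q. Gu, M. Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. *NeurIPS*, 2021.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- L. Dana, L. Pillaud-Vivien, F. Bach. Convergence of shallow ReLU networks on weakly interacting data. *NeurIPS*, 2025. arXiv:2502.16977.
- B. Efron. The convex hull of a random set of points. *Biometrika*, 1965.
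- A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
- S. Frei, G. Vardi, P. Bartlett, N. Srebro, W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. *ICLR*, 2023.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- Y. Kou, Z. Chen, Y. Chen, Q. Gu. Benign overfitting in two-layer ReLU convolutional neural networks. *ICML*, 2023.
- K.-W. Lai, G. Wang, M. Tao, V. Muthukumar. How does the ReLU activation affect the implicit bias of gradient descent on high-dimensional neural network regression? arXiv:2603.04895, 2026.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Technical report, 1986.
- C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics*, 2020.
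- H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
- H. Min, E. Mallada, R. Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. *ICLR*, 2024.
- M. Phuong, C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. *ICLR*, 2021.
- J. Town, E. Boursier, B. Lewis, M. Englert, R. Lazić. Mildly overparameterized ReLU networks on orthogonal data: incremental learning and implicit bias. arXiv:2605.27097, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- X. Xu, Y. Gu. Benign overfitting of non-smooth neural networks beyond lazy training. *AISTATS*, 2023.

## Organization of the Appendix

Sections A.1 and A.2 collect estimates on the data and the flow. Sections A.3 to A.5 carry out steps (i) to (iii) of the sketch. Sections A.6 to A.8 prove the main statements.

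## A Proofs

Fix $\kappa>0$ smaller than $\min(\delta/2,\lambda^2/4,\varepsilon/4,1/10)$, and set
$$m=n/2,\qquad\gamma=\sqrt{n/d},\qquad\omega=n^{-\kappa},\qquad\beta=(1-\lambda^2/2)_++\kappa .$$
Then $n^\beta\le\omega n$. If $\lambda>1$, we also take $\kappa$ so small that $\beta+2\kappa<1/2$.

Throughout, $n$ is large, and constants $C$ do not depend on $n,d,p$. We write $x\lesssim y$ or $x=\tilde O(y)$ when $|x|\le(p\log n)^Cy$. The hidden factor is $n^{o(1)}$. We write $x\asymp y$ when the ratio lies between two positive constants. Statements about the positive class also hold for the negative class, by symmetry.

We use three standard Gaussian facts (Vershynin, 2018).

- *Singular values.* Those of a $d\times k$ standard Gaussian matrix lie in $\sqrt d\pm(\sqrt k+x)$ with probability at least $1-2e^{-x^2/2}$.
- *Sudakov–Fernique.* Of two centred Gaussian processes, one with smaller increment variances has a smaller expected supremum.
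- *Concentration.* If all variances are at most $s^2$, the supremum exceeds its mean by $xs$ with probability at most $e^{-x^2/2}$.

### A.1 The data

Let $G=X^TX-I$, $E=G-\rho yy^T$ and $g_j=X^Tw_j(0)$.

**Lemma 1.** *With high probability:*

*(a) The quantities $|g_{jk}|$, $|\langle\bar v|\xi_k\rangle|$, $|\langle\bar v|\bar w_j(0)\rangle|$ and $|\langle\bar w_j(0)|\bar w_l(0)\rangle|$ for $j\ne l$ are at most $C\sqrt{\log n/d}$, and no $g_{jk}$ is zero.*

*(b) $|S_\pm|=m+\tilde O(\sqrt n)$, and each $g_j$ is positive on $n/4+o(n)$ examples of each class.*

*(c) For every nonempty index set $I$, $\|E_{II}\|\le C\sqrt{|I|\log(en/|I|)/d}$.*

*In particular $\|G\|\lesssim\gamma$, $\max|G_{kl}|\le\omega/n$, and $\langle v|x_k\rangle=(1+o(1))y_k\rho$.*

*Proof.* Item (a) follows from Gaussian and spherical tail bounds. Given the labels and $w_j(0)$, the $g_{jk}$ are independent Gaussians whose means are negligible against their standard deviations. Hoeffding's inequality then gives (b).

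For (c), let $\Xi=(\xi_1,\dots,\xi_n)$, so that $E=\Xi^T\Xi-I+yv^T\Xi+\Xi^Tvy^T$. Apply the singular value bound with $x^2=4|I|\log(en/|I|)$, and take a union bound over $I$. The last two terms contribute at most $C|I|\sqrt{\rho\log n/d}=o(\sqrt{|I|/d})$. ∎

**Lemma 2.** *Condition on the labels, the initialization and all inputs except $x_k$, and suppose that these satisfy the bounds of Lemma 1. Take a nested family of sets $A\not\ni k$, determined by the conditioning, with $|A|\ge(\phi-o(1))n$. For fixed $\phi,x>0$,*
$$\mathbb P\Big(\max_A\Big|\frac1{|A|}\sum_{l\in A}E_{kl}\Big|\ge x\rho\Big)\le n^{-2\phi x^2\lambda^2+o(1)}.$$

*Proof.* The vector $(E_{kl})_{l\ne k}$ is Gaussian, with means $o(\rho)$ and covariance at most $(1+o(1))I/d$. By Sudakov–Fernique comparison with a random walk, the centred averages have expected supremum $O((nd)^{-1/2})=o(\rho)$. Their variances are at most $(1+o(1))/(\phi nd)$. Apply concentration to both signs. ∎

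Call $k\in S_+$ *hard* if $(G\mathbf 1_{S_+})_k<\gamma$. Since $\gamma=o(n\rho)$, Lemma 2 with $\phi=1/2$ and Markov's inequality show that, with high probability,
$$\#\{\text{hard examples}\}\le n^{1-\lambda^2+\kappa},\qquad\max_{k\in S_+}|(G\mathbf 1_{S_+})_k|\lesssim\gamma.\tag{2}$$
We work on these events from now on.

### A.2 The flow

**In the rest of the appendix, time is divided by $n$**, which removes the factors $1/n$ from (1). Define
$$c_j=\int_0^ta_jP_jr,\quad u_j=g_j+Gc_j,\quad z_j=X^Tw_j,\quad Z_j=\sigma(z_j),\quad f_j=GP_jr,\quad h=y-r .$$
Then $w_j=w_j(0)+Xc_j$ and $z_j=u_j+c_j$.

A pair $(j,k)$ is *active* if $z_{jk}>0$, and *correct* if $a_jy_k>0$. An example is *sorted* if its active pairs are exactly its correct pairs.

Since $\|r\|\le2\sqrt n$ and $\|w_j\|\le|a_j|$, we have
$$|\dot a_j|\le4\sqrt n|a_j|,\qquad\|f_j\|\lesssim\gamma\sqrt n,\qquad\|f_j\|\le\omega .\tag{3}$$
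In particular $a_j$ never vanishes. An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence, almost everywhere,
$$\dot z_{jk}=a_j(P_{jk}r_k+f_{jk}),\qquad\text{and}\quad|P_{jk}r_k|\le|f_{jk}|\ \text{ for inactive pairs}.\tag{4}$$
While $y_kr_k>\omega$, a correct active pair stays active and an incorrect inactive pair stays inactive.

Let $t_{\max}=\log n/\sqrt n$ and $A_j(t)=\max_{s\le t}|a_j(s)|$.

**Lemma 3.** *On $[0,t_{\max}]$,*
$$A_j\lesssim n^{1/4},\qquad|r_k|\lesssim1,\qquad|c_{jk}|+Z_{jk}\lesssim A_j/\sqrt n,\qquad|h_k|\lesssim\max_jA_j^2/\sqrt n .$$

*Proof.* We have $r_kh_k\le1/4$. Thus $\frac d{dt}\frac1{2p}\sum_ja_j^2=\langle r|h\rangle\le n/4$, which gives the first bound. Similarly,
$$\frac d{dt}\frac1{2p}\sum_jZ_{jk}^2\le\frac14+\max_j|a_j|Z_{jk}.$$
The maximum $Y$ of all $Z_{jk}$ on the interval therefore satisfies $Y^2\lesssim n^{-1/2}(1+n^{1/4}Y)$. So $Y\lesssim n^{-1/4}$ and $|r_k|\lesssim1$. Integrating $\dot c_{jk}$ and (4) gives the rest. ∎

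Let $t_0=C_0/\sqrt n$, with a constant $C_0$ chosen below. On $[0,t_0]$, (3) gives $|a_j|\asymp1$, so $|h_k|\lesssim n^{-1/2}$. By (4), every incorrect pair is inactive after a time $\tilde O(d^{-1/2})$. During that time $a_j$ changes by $o(1)$, and afterwards $|a_j|$ increases. So $|a_j|\ge c_0/2$ on $[0,t_0]$, whatever $C_0$ is.

For $j\in J_+$, as long as $t\le t_{\max}$ and $\|h\|_\infty\le1/2$, the same facts together with (3) and (4) give
$$\int_0^t\|\dot c_{j,S_-}\|\lesssim\gamma A_j(t),\qquad c_{jk}\text{ is nondecreasing for }k\in S_+.\tag{5}$$

### A.3 The first wave

For a vector $\nu\in[0,\infty]^{S_+}$ of activation times with some zero entries, and for $k\in S_+$, let
$$F_k(s;\nu)=\int_0^s\frac{\sum_{l:\nu_l\le s'}E_{kl}}{\rho\,\#\{l:\nu_l\le s'\}}\,ds' .$$
On $[0,s]$, this function depends only on the coordinatewise minimum $\nu\wedge s$.

**Lemma 4.** *If $\nu,\nu'$ are finite and share at least $n/6$ zero entries, then*
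$$\Big(\sum_k\sup_s|F_k(s;\nu)-F_k(s;\nu')|^2\Big)^{1/2}\le\chi\|\nu-\nu'\|,\qquad\chi=C/\sqrt{\log n}.$$

*Proof.* We first show that, for every ordering of the indices and every vector $b$,
$$\sum_k\max_R\Big(\sum_{l\le R}E_{kl}b_l\Big)^2\le C\gamma^2\|b\|^2.\tag{6}$$
Let $R(k)$ attain the maximum. List the columns in order, and insert row $k$ after column $R(k)$ and before the next column. This list has at most $2n$ items. For each pair with $l\le R(k)$, exactly one dyadic interval of the list has column $l$ in its left half and row $k$ in its right half.

The intervals of length $2^q$ contribute a matrix whose blocks have disjoint rows and disjoint columns. By Lemma 1(c), its norm is at most $C\sqrt{2^q\log(4en/2^q)/d}$. Summing over $2^q\le4n$ bounds the norm of $(E_{kl}\mathbf 1_{l\le R(k)})$ by $C\gamma$. This proves (6).

By cutting the segment $[\nu,\nu']$ into finitely many pieces, we may assume that both vectors are nondecreasing in one ordering, with the common zeros first. Let $b=\nu'-\nu$, and let $e_{kl}$ be the average of $E_{k1},\dots,E_{kl}$. Then
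$$F_k(s;\nu)-F_k(s;\nu')=\frac1\rho\sum_{l>n/6}\frac{E_{kl}-e_{k,l-1}}{l}\,b_l\int_0^1\mathbf 1_{\nu_l+xb_l<s}\,dx .$$
For each $x$, the indicator selects an initial segment of indices. The modulus is therefore at most
$$\frac1\rho\max_R\Big|\sum_{l\le R}E_{kl}\frac{b_l}l\Big|+\frac{C\|b\|_1}{\rho n^2}\max_R\Big|\sum_{l\le R}E_{kl}\Big| .$$
By (6), the Euclidean norm of this over $k$ is at most $C\gamma\|b\|/(n\rho)\le\chi\|b\|$. ∎

**Lemma 5.** *For a suitable $C_0$, the following holds for every flow with high probability. The set $U$ of positive examples that are unsorted at $t_0$ satisfies $|U|\lesssim n^\beta$. Moreover $\|u_{j,U}(t_0)\|\lesssim n^{\beta/2}d^{-1/2}$ for all $j\in J_+$.*

*Proof.* Fix $j\in J_+$ and drop it from the notation. Choose a constant $\eta\in(0,1/2)$ with $1-(1-2\eta)^2\lambda^2/2<\beta$.

*Step 1: regularized activation times.* Define
$$\hat u_k(s;\nu)=g_k+s+F_k(s;\nu),\qquad\mathcal T(u)=\min_{s\ge0}\big\{s+\sigma(-u(s))/\eta\big\}.$$
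The quantity $\mathcal T(u)\wedge s$ depends only on $u$ restricted to $[0,s]$, and it is $1/\eta$-Lipschitz for the supremum norm. By Lemma 4, the map $\nu\mapsto(\mathcal T(\hat u_k(\cdot;\nu)))_k$ is a $\frac12$-contraction of the box $\prod_k[0,\sigma(-g_k)/\eta]$. Let $\nu$ be its fixed point.

Let $\nu^{(k)}$ be the fixed point obtained when coordinate $k$ is frozen at $+\infty$. It does not depend on $x_k$. The distance $\Delta=\|\nu\wedge s-\nu^{(k)}\wedge s\|$ satisfies $\Delta\le(s-\nu_k)_++\Delta/2$, where the first term comes from coordinate $k$. Lemma 4 now gives
$$|\hat u_k(s;\nu)-\hat u_k(s;\nu^{(k)})|\le2\chi\,(s-\nu_k)_+ .\tag{7}$$

*Step 2: most crossings are transversal.* Call $k$ *transversal* if $\hat u_k(\cdot;\nu^{(k)})$ has slope at least $2\eta$ everywhere. Apply Lemma 2 with $\phi=1/4$ and $x=1-2\eta$, followed by Markov's inequality. With high probability, for each of the $n^{o(1)}$ neurons, at most $n^\beta$ examples are not transversal. Taking $x$ large shows that all these slopes are bounded by a constant. So, by (7),
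$$|\hat u_k(s;\nu)|\le|g_k|+Cs\quad\text{for all }k,s.\tag{8}$$

Let $k$ be transversal with $g_k<0$. Then $\mathcal T(\hat u_k(\cdot;\nu^{(k)}))$ is the unique zero of that function. By (7), the two paths agree on $[0,\nu_k]$, and this interval contains the minimizer defining $\nu_k$. The zero is therefore $\nu_k$. Using (7) again,
$$\hat u_k(s;\nu)\,\operatorname{sign}(s-\nu_k)\ge\eta|s-\nu_k| .\tag{9}$$

*Step 3: comparison with the flow.* For $l\in S_+$, let $t_l^*=t_0\wedge\inf\{t:z_l(t)>0\}$ and $c_l^*(t)=\int_0^ta(t')\mathbf 1_{t'>t^*_l}\,dt'$. Put $c^*=0$ on $S_-$.

The derivative of $c_l-c_l^*$ is $-ah_l$ on correct active pairs. Its modulus is at most $a|f_l|$ on inactive pairs. Incorrect pairs are active only for a time $\tilde O(d^{-1/2})$. Hence $\int_0^{t_0}\|\dot c-\dot c^*\|\lesssim n^{-1/2}$, and Minkowski's inequality gives
$$\Big(\sum_k\sup_{t\le t_0}|(G(c-c^*))_k|^2\Big)^{1/2}\lesssim\gamma n^{-1/2}=d^{-1/2}.\tag{10}$$

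Use the clock $s(t)=\rho\sum_lc_l^*(t)$, and set $\nu_l^*=s(t^*_l)$. For $k\in S_+$ and $t\le t_0$, we have exactly
$$g_k+(Gc^*(t))_k=\hat u_k(s(t);\nu^*).$$
Since $a\ge c_0/2$, we can choose $C_0$ so that $s_0=s(t_0)\asymp\sqrt{\log n/d}$ is at least $2\max_k\nu_k$.

Let $\Delta_k=\sup_{t\le t_0}|u_k(t)-\hat u_k(s(t);\nu)|$. By Lemma 4 and (10),
$$\|(\Delta_k)_k\|\le\chi\|\nu^*-\nu\|+\tilde O(d^{-1/2}).$$
An initially inactive pair cannot activate before $u_k$ reaches zero. It is active once $u_k>0$, because $c_k\ge0$. So (9) gives $|\nu_k^*-\nu_k|\le\Delta_k/\eta$ for transversal $k$; when $g_k>0$, both times are zero. For the other $k$, the difference is at most $s_0$. Thus
$$\|\nu^*-\nu\|\le\tfrac12\|\nu^*-\nu\|+\tilde O(n^{\beta/2}d^{-1/2}).$$

An example that is inactive at $t_0$ has $\nu_k^*-\nu_k\ge s_0/2$, so there are $\tilde O(n^\beta)$ of them. A union over the neurons bounds $|U|$. The bound on $u_U$ follows from (8) and the bound on $(\Delta_k)_k$. ∎

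### A.4 Growth and the second wave

For $j\in J_+$, let $\zeta_j=m^{-1/2}\sum_{k\in S_+}Z_{jk}$ and $b_j=a_j+\zeta_j$. Since $\|w_j\|\le a_j$, we have $a_j\le b_j\le3a_j$.

**Lemma 6.** *Let $t\le t_{\max}$, and let $r_+$ be a function on $[t_0,t]$ with values in $[\sqrt\omega,1]$. Suppose that, at each time, all but $\tilde O(\omega n)$ examples are sorted and satisfy $r_k=r_++\tilde O(\omega)$ if they are positive. Then on this interval $A_j\asymp a_j$, and*
$$\tfrac d{dt}\log b_j=\sqrt m\,(r_++\tilde O(\omega)),\qquad|a_j-\zeta_j|\lesssim\omega n^{1/4}.$$

*Proof.* By (4) and Lemma 3,
$$\dot a_j=\sqrt m\,r_+\zeta_j+\tilde O(\omega\sqrt nA_j),\qquad\dot\zeta_j=\sqrt m\,r_+a_j+\tilde O(\omega\sqrt nA_j).$$
At $t_0$ we have $A_j\le Cb_j$ for some $C\geq1$. While $A_j\le2Cb_j$, the sum of the two equations shows that $b_j$ increases, which keeps $A_j\le Cb_j$. This bound therefore persists. The sum and the difference of the equations give the two claims. ∎

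Define $t_1$ by $e^{\sqrt m\,t_1}=a_*:=\omega n^{1/4}$. While $\max_jA_j\le\sqrt\omega\,n^{1/4}$, Lemma 3 gives $\|h\|_\infty\lesssim\omega$. Sorted examples then stay sorted, and Lemma 6 applies with $r_+=1$. By continuity,
$$|a_j(t)|\asymp e^{\sqrt m\,t}\quad\text{and}\quad\|h\|_\infty\lesssim\omega\qquad\text{on }[0,t_1].$$

Let $B$ be the set of examples that are unsorted at $t_1$. Lemma 5 gives $|B|\lesssim\omega n$.

**Lemma 7.** *If $\lambda>1$, then $B$ is empty. If $\lambda\le1$, then $|B|\le n^{1-\lambda^2+4\kappa}$.*

*Proof.* Write $S=S_+$, and let $\operatorname{av}(x)$ be the average of $x$ over $S$. Consider the seminorm
$$\|x\|_*=\|G_{US}(x_S-\operatorname{av}(x)\mathbf 1)\|\lesssim\gamma\|x_S\|,$$
and let $Q=\max_{j\in J_+}\|c_j\|_*$. By (5), on $[t_0,t_1]$ we have, in Euclidean norm,
$$u_{j,U}=\operatorname{av}(c_j)(G\mathbf 1_S)_U+G_{US}\big(c_{j,S}-\operatorname{av}(c_j)\mathbf 1\big)+\tilde O\big(n^{\beta/2}d^{-1/2}+\gamma^2a_j\big).\tag{11}$$
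Together with (2), Lemma 5 and $\gamma^2\le d^{-1/2}$, this gives $Q(t_0)\lesssim n^{\beta/2}d^{-1/2}$.

On $S$ we have $\dot c_j=a_j(\mathbf 1-h+\varphi_j)$, where $\varphi_j$ is supported on $U$ and has entries at most $2$ in modulus. Lemma 1(c) gives $\|G_{UU}\|\lesssim\sqrt{|U|/d}$. With (2), it follows that $\|\varphi_j\|_*\lesssim n^\beta d^{-1/2}$.

Next, $h_S=\frac1p\sum_{j\in J_+}a_jZ_{j,S}$. Since $c_{j,S}\ge0$, we have $\|Z_{j,S}-c_{j,S}\|\le\|u_j\|\lesssim\gamma a_*$. Thus $\|h\|_*\lesssim a_*(Q+\gamma^2a_*)$. Integrating over $[t_0,t_1]$,
$$\sup Q\lesssim n^{\beta/2}d^{-1/2}+\frac{a_*}{\sqrt n}\big(n^\beta d^{-1/2}+\gamma^2a_*^2\big)+\omega^2\sup Q .$$
The last term can be absorbed in the left side.

At time $t_1$, $\operatorname{av}(c_j)\asymp a_*/\sqrt n$. On every example that is not hard, the first term of (11) is therefore at least $a_*d^{-1/2}/C$. The other terms have total norm at most
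$$a_*d^{-1/2}\,\tilde O\big(n^{\beta/2}/a_*+n^{\beta-1/2}+\omega\big).$$
An unsorted positive example has $u_{jk}\le0$ for some $j\in J_+$. Hence
$$|B|\lesssim n^{1-\lambda^2+\kappa}+n^{\beta-1/2+2\kappa}+n^{2\beta-1}+\omega^2 .$$
If $\lambda>1$, all four exponents are negative. If $\lambda\le1$, they are all at most $1-\lambda^2+3\kappa$. ∎

### A.5 Fitting and convergence

Let $t_2$ be the first time after $t_1$ at which $\min_{k\notin B}y_kr_k=\sqrt\omega$, or $t_{\max}$ if that comes earlier. The examples outside $B$ stay sorted until $t_2$.

**Lemma 8.** *There are times $\tau_\pm$ with $e^{\sqrt{2n}\,\tau_\pm}=n^{1/2+o(1)}$ such that, on $[t_1,t_2]$,*
$$y_kr_k=\big(1+e^{\sqrt{2n}(t-\tau_\pm)}\big)^{-1}+o(1)\qquad\text{for }k\in S_\pm\setminus B.$$
*At time $t_2$, the $|a_j|$ of a given sign are comparable up to constants, and $\frac1p\sum_{j\in J_\pm}a_j^2=(1+o(1))\sqrt m$. At that time, each $k\notin B$ has $|r_k|\lesssim\sqrt\omega$, and $z_{jk}=(1+o(1))|a_j|/\sqrt m$ on its correct pairs.*

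*Proof.* For $k,l\in S_+\setminus B$, let $\psi=(z_{jk}-z_{jl})_{j\in J_+}$ and $a=(a_j)_{j\in J_+}$. Then $r_k-r_l=-\langle a|\psi\rangle/p$, so
$$\dot\psi=-\tfrac1paa^T\psi+\tilde O(\omega n^{1/4}).$$
The linear term does not increase $\|\psi\|$. Lemma 3 gives $\|\psi(t_1)\|\lesssim\omega n^{-1/4}$. So throughout the interval $\|\psi\|\lesssim\omega n^{-1/4}$ and $|r_k-r_l|\lesssim\omega$.

Lemma 6 therefore applies on $[t_0,t_2]$. We take $r_+=1$ before $t_1$, and afterwards $r_+$ is the residual of a fixed example of $S_+\setminus B$. For all such examples, $z_{jk}=\zeta_j/\sqrt m+\tilde O(\omega n^{-1/4})$.

Set $H=\frac1{4p\sqrt m}\sum_{j\in J_+}b_j^2$. On $[t_1,t_2]$ we obtain $r_+=1-H+\tilde O(\omega)$, so $1-H\ge\sqrt\omega/2$. Hence
$$\frac d{dt}\log\frac H{1-H}=\sqrt{2n}\,\big(1+\tilde O(\sqrt\omega)\big).$$
Thus $H/(1-H)=(1+o(1))e^{\sqrt{2n}(t-\tau_+)}$, and the value at $t_1$ gives $e^{\sqrt{2n}\,\tau_+}\asymp p\sqrt n/|J_+|$.

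At $t_{\max}$ this ratio would be $n^{\sqrt2-1/2+o(1)}>2/\sqrt\omega$, so $t_2<t_{\max}$. At $t_2$, one class has $1-H\sim\sqrt\omega$. The ratios of the two classes differ by a factor $O(p)$, so both have $1-H\lesssim\sqrt\omega$. The remaining claims follow from Lemma 6. ∎

**Lemma 9.** *After $t_2$, every correct pair with $k\notin B$ stays active, and*
$$\int_{t_2}^\infty|\dot a_j|\lesssim\omega^{1/4}n^{1/4},\qquad\int_{t_2}^\infty\big(|\dot c_{jk}|+|\dot z_{jk}|\big)\lesssim n^{-1/4}\big(\omega^{1/4}+\mathbf 1_{k\in B}\big).$$
*The parameters converge, and $r_k\to0$ for every example that has an active pair at all large times.*

*Proof.* Let $\ell=\omega^{-1/8}$. Consider any interval $[t_2,t]$ on which three conditions hold:

- $a_j/a_j(t_2)\in(1/2,2)$ for all $j$;
- $Z_{jk}<\ell n^{-1/4}$ for all pairs;
- the correct pairs with $k\notin B$ are active.

Let $q_k=|r_k|$ if $k$ has an active pair, and $q_k=0$ otherwise. Define
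$$q=\frac1n\sum_kq_k,\qquad q_B=\frac1n\sum_{k\in B}q_k,\qquad R^2=\frac1n\sum_{k\notin B}r_k^2,$$
so that $q\le R+q_B$.

By (4), $|P_{jk}r_k|\le q_k+|f_{jk}|$. Also $|f_{jk}|\le\frac\omega n\|P_jr\|_1$. Together these give $|f_{jk}|\le2\omega q$. Consequently
$$\dot r_k=-K_kr_k-\frac1p\sum_j\langle r|Z_j\rangle Z_{jk}+\tilde O(\omega\sqrt n\,q),\qquad K_k=\frac1p\sum_ja_j^2\mathbf 1_{z_{jk}>0}.$$
If $k$ has an active pair, then $K_k\ge K:=\sqrt n/(Cp)$. Moreover $|\dot a_j|=|\langle r|Z_j\rangle|\le\ell n^{3/4}q$. Therefore
$$\tfrac d{dt}|r_k|\le-Kq_k+\tilde O(\ell^2\sqrt n\,q).\tag{12}$$

To differentiate $R$, split $\langle r|Z_j\rangle$ into its parts on $B$ and off $B$. The part off $B$ contributes a nonpositive square. This leaves
$$\dot R\le-KR+\ell^2\sqrt n\,q_B+\tilde O(\omega\sqrt n\,q).\tag{13}$$

Write $[x]=\sqrt n\int_{t_2}^tx$. Sum (12) over $B$, and integrate it and (13):
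$$[q_B]\lesssim\omega+\omega\ell^2[q],\qquad[R]\lesssim\sqrt\omega+\ell^2[q_B]+\omega[q].$$
Since $\omega\ell^4=\sqrt\omega$, we get $[q]\lesssim\sqrt\omega$. Then (12) gives $[q_k]\lesssim|r_k(t_2)|+\omega^{1/4}$.

This proves the stated bounds on $[t_2,t]$. By Lemmas 3 and 8, they keep the three conditions strictly satisfied, so they hold for all $t$. The path thus has finite length. The last claim follows because $q_k$ is integrable and $r_k$ converges. ∎

Let $V_j(t)$ be the Euclidean norm of the vector $(\int_0^t|\dot c_{jk}|)_k$.

**Lemma 10.** *For $j\in J_+$ and all $t\ge0$,*
$$\sum_{k\in S_+}c_{jk}\ge\frac{\sqrt n}C(V_j-\omega)_+,\qquad\|c_{j,S_-}\|\le\omega^{1/5}(1+V_j),\qquad V_j\le n .$$
*Moreover $\|c_j(\infty)/a_j(\infty)-m^{-1/2}\mathbf 1_{S_+}\|=o(1)$.*

*Proof.* For $t\le t_1$, let $\alpha=\int_0^ta_j$. On $S_+$, the $c_{jk}$ are nondecreasing and at most $2\alpha$. At least $n/5$ of them are at least $\alpha/2$. By (5), $S_-$ contributes at most $\omega$ to $V_j$. This gives the three bounds.

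For $t\ge t_1$, let $\alpha=\int_0^{t\wedge t_2}a_jr_+$, with $r_+=1$ before $t_1$. Consider the norm of the coordinatewise total variation of $c_j-\alpha\mathbf 1_{S_+}$. It is $O(1)$ on $[0,t_0]$. It is $\tilde O(\sqrt\omega\,a_j(t))$ on $[t_0,t\wedge t_2]$, where $\|P_jr-r_+\mathbf 1_{S_+}\|\lesssim\sqrt{\omega n}$. Adding Lemma 9, the total is $\tilde O(\omega^{1/4}a_j(t))$.

Conservation of $a_j^2-\|w_j\|^2$ gives $\|c_j\|\sim a_j$. Hence $\sqrt m\,\alpha\sim V_j\sim a_j$, and all claims follow. ∎

### A.6 Theorem 2

*Proof.* Item 1 follows from Lemma 10, since $w_j=w_j(0)+Xc_j$ and $\|G\|=o(1)$.

For item 2, the loss is $1/2+o(1)$ before $t_1$. On $[t_1,t_2]$ it is given by Lemma 8, as $B$ contributes only $\tilde O(\omega)$. After $t_2$ it is $o(1)$, by monotonicity. The stated profile has the same behaviour on the three intervals, with $T_\pm=n\tau_\pm$ in the original time.

For item 3, $B$ is empty, so all correct pairs are active after $t_2<t_{\max}$. The curvature in the original time is
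$$\mu=\frac2{np\|r\|^2}\sum_j\big(\langle r|Z_j\rangle^2+a_j^2\|XP_jr\|^2\big).$$
Lemmas 8 and 9 give $\frac1p\sum_{j\in J_\pm}a_j^2\sim\sqrt m$. Keeping only the correct pairs in the second term yields $\mu\ge(1-o(1))\sqrt{2/n}$. Bounding each of the two terms by $(1+o(1))a_j^2\|r\|^2$ yields $\mu\le(4+o(1))\sqrt{2/n}$. ∎

### A.7 Proposition 1

*Proof.* Draw $n+1$ examples. From one initialization, run gradient descent on all of them, and also on each subsample that omits one example $i$. Keep the factor $1/n$ in every loss. Along a subsequence of the given step sizes, the data and these $n+2$ paths converge jointly in law. By Skorokhod's representation we may assume almost sure, locally uniform convergence. Call the limits $\theta$ and $\theta^{-i}$. Each $\theta^{-i}$, together with its subsample, has the law under study and is independent of example $i$.

Suppose that $x_i$ is silent for $\theta^{-i}$. On any compact time interval and for small enough steps, $x_i$ is inactive along the descent that omits it. That descent then coincides with the full one. So $\theta=\theta^{-i}$.

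Let $\mathcal E_i$ be the event that $x_i$ is silent for $\theta^{-i}$ and that at most $M$ other examples are. By independence, $\mathbb P(\mathcal E_i)=\mathbb E[\pi\mathbf 1_{N_s\le M}]$. On $\mathcal E_i$, the path $\theta$ has at most $M+1$ silent examples, and $i$ is one of them. So at most $M+1$ of the events occur together. Summing their probabilities proves the claim. ∎

### A.8 Theorem 1

*Proof. Convergence and items 1 and 2.* By Lemma 9, the parameters converge. An example with nonzero limiting output eventually has an active pair, so it is fitted. The examples outside $B$ are fitted too. Thus $N\le|B|$, and Lemma 7 applies.

For the last part of item 2 we use the invariant of Dana et al. (2025). With probability at least $1-n^{-\varepsilon}$, every example starts with a correct active pair. Whenever its largest correct preactivation is below $1/(2\sup_{j,t}|a_j|)$, we have $y_kr_k\ge1/2$, so that preactivation increases. It therefore stays positive, and Lemma 9 gives $r_k\to0$.

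*Test error.* Let $\Lambda=\lambda\sqrt{2\log n}$. Lemmas 1 and 10 give $\sqrt d\,\langle\bar w_j(\infty)|v\rangle=\pm(1+o(1))\Lambda$ for $j\in J_\pm$. Take a fresh positive input $x=v+\xi$. An error requires an inactive positive neuron or an active negative one. This has probability at most $p\,n^{-\lambda^2+o(1)}$.

Conversely, fix $\eta>0$. All positive neurons are inactive if
$$\sqrt d\,\langle\bar D_+|\xi\rangle\le-(1+2\eta)\Lambda\qquad\text{and}\qquad\max_{j\in J_+}\sqrt d\,|\langle\bar w_j(\infty)-\bar D_+|\xi\rangle|\le\eta\Lambda .$$
The first event has probability $n^{-(1+2\eta)^2\lambda^2+o(1)}$. By Theorem 2, the second fails with probability smaller than any power of $1/n$. Let $\eta\to0$.

*Item 3.* We may assume $2^{-p}n^{1-\lambda^2-\varepsilon}\ge1$, so $p\le\log_2n$. Condition on data and a trajectory that satisfy the lemmas. For a fresh positive input $x$, consider the vector $(Y,Y')\in\mathbb R^{n+p}$ with
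$$Y_k=\sqrt d\,\langle x_k|x\rangle,\qquad Y'_j=\sqrt d\,\langle\bar w_j(0)|x\rangle .$$
It determines whether $x$ is silent, since
$$\sqrt d\,\langle w_j(t)|x\rangle=\|w_j(0)\|Y'_j+\langle c_j(t)|Y\rangle.\tag{14}$$
Its law $\mathbb P$ is Gaussian. With $\rho_*=\rho\sqrt d=2\lambda\sqrt{\log n/n}$, the means are $(1+o(1))y_k\rho_*$ for $Y_k$ and $o(1)$ for $Y_j'$. The covariance $\Gamma$ is the Gram matrix of the $x_k$ and the $\bar w_j(0)$.

Fix $\eta\in(0,1)$, and define a product law $\mathbb Q$ as follows:

- $Y_k\sim\mathcal N(-\eta\rho_*,1)$ on $S_+$, and $Y_k\sim\mathcal N(-\rho_*,1)$ on $S_-$;
- $Y'_j$ has its marginal law under $\mathbb P$, conditioned on $Y'_j\le-\eta$.

If $\Gamma$ were the identity, a direct computation would give
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le(\lambda^2+C\eta)\log n+p\log2,\tag{15}$$
with $C$ independent of $\eta$. The true covariance adds $\frac12\log\det\Gamma$ and half the $\mathbb Q$-expectation of the quadratic form $\Gamma^{-1}-I$, centred at the mean of $\mathbb P$. The entries of $\Gamma-I$ are $O(\omega/n)$, and by a Neumann series so are those of $\Gamma^{-1}-I$. The covariance of $\mathbb Q$ is diagonal and bounded, and the two means are at distance $O(\sqrt{\log n})$. The correction is thus at most $O(\omega\log n)$, and (15) holds.

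We now show that silence has $\mathbb Q$-probability $1-o(1)$. Let $W=Y-\mathbb E_{\mathbb Q}Y$, a standard Gaussian vector. By Lemma 10, the right side of (14) is at most
$$-\frac{\eta c_0}2-\frac{\eta\sqrt{\log n}}C\,V_j(t)+\langle c_j(t)|W\rangle.\tag{16}$$
For $s\le t$, we have $\|c_j(t)-c_j(s)\|^2\le V_j(t)^2-V_j(s)^2$. Sudakov–Fernique comparison with Brownian motion gives
$$\mathbb E\sup_{t:\,V_j(t)\le V}\langle c_j(t)|W\rangle\le V .$$
Apply concentration, with a union bound over the neurons and over $O(\log n)$ dyadic values of $V$ between $1/\log n$ and $2n$. With $\mathbb Q$-probability $1-o(1)$,
$$\langle c_j(t)|W\rangle\le(\log n)^{1/4}\big(V_j(t)+1/\log n\big)\quad\text{for all }j,t .$$
On this event, (16) is negative for all $j$ and $t$.

For any event $\mathcal A$, the data processing inequality gives
$$\mathbb Q(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2 .$$
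A fresh label is positive with probability $1/2$. So, with high probability, $\pi\ge2^{-p}n^{-\lambda^2-C\eta}$. Proposition 1 with $M=\lfloor2^{-p}n^{1-\lambda^2-\varepsilon}\rfloor$ now yields
$$\mathbb P(N_s\le M)\le o(1)+2n^{C\eta-\varepsilon}.$$
This tends to zero for small $\eta$. Silent examples are unfitted, so $N\ge N_s>M$ with high probability. ∎
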